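\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=0.9in,right=0.9in,top=1in,bottom=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Edet}{\mathbf{E}^{\rm det}}
\newcommand{\Var}{\mathop{\bf var}}
\newcommand{\osc}{\mathop{\rm osc}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\Re}{\mathop{\rm Re}}
\renewcommand{\Im}{\mathop{\rm Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharp Mixing Rates of Randomized Policies in Ergodic Markov Decision Processes and the Cost of a Single Randomized State}
\author{Claude}
\date{Autonomous unpublished manuscript}

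\begin{document}
\maketitle

\begin{abstract}
Analyses of policy gradient methods for ergodic Markov decision processes (MDPs) often assume that deterministic policies mix, whereas the algorithms run randomized policies. This paper determines how much a given amount of randomization can slow down mixing. Suppose that every deterministic policy of an MDP with $S$ states mixes within $\tau$ steps. Let $\iota$ be the probability, summed over the states, that a stationary policy places outside its most likely action. We show that the policy converges geometrically to stationarity with a time constant of order
\[
\tau\cdot\min\{S,\ \tau,\ 1+\sqrt{\tau\iota}\},
\]
and that this is optimal for all values of the three parameters. In particular, the worst-case slowdown of the rate on $S$ states is $\Theta(S)$. For policies that randomize in $k$ states, $1\le k\le\tau$, the worst-case mixing time is $\Theta(\tau^{3/2}\sqrt{k})$, with no logarithmic factor. Thus one randomized state can raise the mixing time to order $\tau^{3/2}$, and no further. The exponent $3/2$ comes from a stationary form of the inequality behind the maximum overhang of a stack of blocks. The bound in $S$ comes from loop erasure and the integrality of cycle lengths.
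\end{abstract}

\section{Introduction}
This paper studies the Markov chains induced by randomized stationary policies in a finite ergodic Markov decision process (MDP). Ergodicity is most conveniently assumed for the finitely many deterministic policies. Many policies of interest, however, are randomized, and often only slightly. A soft-max policy with well separated parameters is close to deterministic, and so is an $\varepsilon$-greedy policy. A feasible ergodic MDP with $k$ constraints has an optimal policy that randomizes in at most $k$ states \cite{ross}.

In their analysis of fictitious discount algorithms, Guo, Hu and Zhang \cite[Proposition 1]{ghz} pass from deterministic to randomized policies by induction on an index that counts the extra actions a policy uses. They obtain a bound $C\alpha^h$ on the distance to stationarity after $h$ steps, and the rate $\alpha$ enters their convergence guarantees. Their lower bound on $1-\alpha$ is exponentially small in the number of steps after which all deterministic transition matrices become positive.

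This suggests a quantitative question. \emph{If every deterministic policy mixes within $\tau$ steps, how does the best possible $\alpha$ depend on the amount of randomization, and on the number of states?} One might expect a policy that randomizes in one state to mix about as fast as the two deterministic policies between which it lies. We show that it can be slower by a factor of order $\sqrt\tau$, and we answer the question up to universal constants.

\paragraph{Our approach.}
Time averages converge within $O(\tau)$ steps under every stationary policy (Lemma \ref{cesaro}). Slow mixing can therefore only come from an oscillation that the randomized policy sustains and that the deterministic policies destroy. We bound the speed at which they can destroy it in two ways. The first compares the second moment of an oscillating function with its spread (Lemma \ref{spread}). The second writes the loop-erased chain of a randomized policy as a mixture of those of deterministic policies (Lemma \ref{mixture}), and uses that the phase errors around cycles nearly lie in a lattice (Lemma \ref{cycles}). Finally, we count the slow frequencies (Lemma \ref{count}) to pass from rates to mixing times without losing a logarithm.

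\paragraph{Contributions.} Let $\iota(\pi)=\sum_s(1-\max_a\pi(a|s))$. There are two main results.
\begin{itemize}
\item Over MDPs with at most $S$ states and policies with $\iota(\pi)\le\iota$, the worst-case value of $1/(1-\alpha)$ is $\Theta(\tau\min\{S,\tau,1+\sqrt{\tau\iota}\})$ (Theorems \ref{rate} and \ref{lower}). The same expression gives the worst-case mixing time up to a factor $\log(2\min\{S,\tau\})$.
\item For $1\le k\le\tau$, the worst-case mixing time of a policy that randomizes in at most $k$ states, or more generally has $\iota(\pi)\le k$, is $\Theta(\tau^{3/2}\sqrt k)$ (Theorems \ref{nolog} and \ref{lower}).
\end{itemize}
The middle term in the minimum is an elementary ceiling, obtained from the Cauchy--Schwarz inequality. The substance of the paper lies in the other two terms.

\paragraph{Related work.}
Uniform mixing is assumed over deterministic policies in \cite{js21,wwy} and over randomized policies in \cite{js20,zc}. Jin and Sidford \cite{js21} point out that the former assumption is weaker, and Zurek and Chen \cite{zc} also note the two conventions. The closest result that we build on is \cite[Proposition 1]{ghz}. Mehta and Schulman \cite{ms} compare the mixing time of a lazy non-reversible chain with that of its additive symmetrization, and sums of rapidly mixing Lindbladians are shown to mix slowly in \cite{stable}. These two works mix entire generators, whereas a policy mixes each row separately.

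Several of our tools are adapted from elsewhere. Comparing spread with second moment is the idea by which Paterson, Peres, Thorup, Winkler and Zwick \cite{overhang} proved that $n$ blocks overhang by $O(n^{1/3})$. The role of roots of unity in the spectra of $S\times S$ stochastic matrices goes back to \cite{dd,karp}. We use a form of the sector bound of Dmitriev and Dynkin \cite{dd}, proved through areas of polygons as in \cite{oik}. The loop-erased chain and its determinantal stationary law are classical \cite{jqq,ll}, as is the decomposition of state-action frequencies into deterministic ones \cite{derman}.

\paragraph{Outline.} \S\ref{prelim} sets up the problem and connects randomized with deterministic policies. \S\ref{upper} gives the upper bounds and \S\ref{lowersec} the matching examples. \S\ref{conclusion} concludes. All proofs are in the appendix.

\section{Problem setup and preliminaries}\label{prelim}
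\subsection{Problem setup}
An MDP has a state space $\cS$ with $2\le S<\infty$ elements, a finite action space $\cA$, and transition probabilities $p(s'|s,a)$. All policies are stationary. A policy $\pi$ induces the matrix $P_\pi(s,s')=\sum_a\pi(a|s)p(s'|s,a)$. We reserve $\sigma$ for deterministic policies. Let
\[
\bar d_\pi(h)=\max_{s,s'}d_{\rm TV}\big(P_\pi^h(s,\cdot),P_\pi^h(s',\cdot)\big),\qquad
\tmix(\pi)=\min\{h:\bar d_\pi(h)\le 1/2\}.
\]
This is within a factor of two of the usual mixing time with threshold $1/4$. The function $\bar d_\pi$ is submultiplicative \cite{lp}. For $f:\cS\to\mathbb C$, coupling gives $\osc(P_\pi^hf)\le\bar d_\pi(h)\osc(f)$, where $\osc(f)=\max_{s,s'}|f(s)-f(s')|$.

The following is the ergodicity assumption of \cite{ghz}, with a name for the mixing time. It is in force throughout \S\ref{prelim} and \S\ref{upper}.
\begin{assumption}\label{erg}
For every deterministic policy $\sigma$, the matrix $P_\sigma$ is irreducible and $\tmix(\sigma)\le\tau$, where $\tau$ is a positive integer.
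\end{assumption}
Every $P_\pi$ dominates a positive multiple of some $P_\sigma$. It is therefore irreducible and aperiodic, with a stationary distribution $\mu_\pi$. We measure the randomization in $\pi$ by
\[
\iota(\pi)=\sum_{s\in\cS}\iota_s,\qquad \iota_s=1-\max_{a}\pi(a|s).
\]
This is at most the number of states in which $\pi$ randomizes, and hence at most the index used in \cite{ghz}. An $\varepsilon$-greedy policy has $\iota(\pi)\le\varepsilon S$.

\paragraph{Notation.} We fix $\pi$ and write $P=P_\pi$ and $\mu=\mu_\pi$. Unless another law is specified, $\E$ refers to a stationary trajectory $(s_0,a_0,s_1,\dots)$ of $\pi$. We put $\mu f=\E f(s_0)$. The norm $\|\cdot\|_1$ is $\E|f(s_0)|$ for a function of the state, and $\E|D(s_0,a_0)|$ for a function of the state and action. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

\subsection{Connections of randomized with deterministic policies}
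Randomization does not slow down the convergence of time averages.
\begin{lemma}\label{cesaro}
For every $f:\cS\to\mathbb C$, we have $\osc(f)\le8\tau\|f-Pf\|_\infty$. Consequently, if $\|f\|_\infty\le1$, then for all $n\ge1$,
\begin{equation}\label{ces}
\Big\|\frac1n\sum_{j=0}^{n-1}P^jf-\mu f\Big\|_\infty\le\frac{16\tau}{n}.
\end{equation}
\end{lemma}

The second connection concerns the \emph{loop-erased chain} $(\Gamma_t)$. Fix a root $o\in\cS$. The value of $\Gamma_t$ is a self-avoiding path $(v_0,\dots,v_j)$ from $v_0=o$ to $v_j=s_t$. If $s_{t+1}$ is not on this path, it is appended. If $s_{t+1}=v_i$, then $\Gamma_{t+1}=(v_0,\dots,v_i)$, and the cycle $\cC_{t+1}=(v_i,\dots,v_j,v_i)$ is erased. In the first case $\cC_{t+1}$ is empty. Each visit to $o$ resets the path to $(o)$, so this chain has a unique stationary law under every policy. We regard it as part of the stationary trajectory.

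\begin{lemma}\label{mixture}
There is a distribution $(w_\sigma)$ on deterministic policies with the following property. If $\sigma$ is drawn from $w$ and then a stationary trajectory of $\sigma$ is drawn, the triple $(\Gamma_0,a_0,s_1)$ has the same law as in a stationary trajectory of $\pi$.
\end{lemma}
We write $\Edet$ for expectation in this two-stage experiment. It agrees with $\E$ on any single transition, including the cycle that the transition erases. On longer trajectories the two can be very different.

\subsection{Properties of approximate eigenfunctions}
A \emph{wave} is a function $f:\cS\to\mathbb C$ with $\|f\|_\infty\le1$, together with a \emph{frequency} $\lambda\in\mathbb C$ with $|\lambda|=1$. Its \emph{defect}, \emph{drift} and \emph{dephasing} are, respectively,
\begin{gather*}
\delta(f)=\|Pf-\lambda f\|_1,\qquad
D_f(s,a)=\sum_{s'}p(s'|s,a)f(s')-\lambda f(s),\\
\Delta(f)=\max_{m\le300\tau}\ \sum_\sigma w_\sigma\,\mu_\sigma\big|P_\sigma^mf-\lambda^mf\big|.
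\end{gather*}
The defect measures how fast $\pi$ destroys the wave. The dephasing measures how much of it the deterministic policies destroy on their own mixing time scale.

\begin{lemma}\label{waves}
Every wave $f$ with frequency $\lambda$ and defect $\delta$ satisfies the following.
\begin{enumerate}
\item[(a)] $\E|f(s_1)-\lambda f(s_0)|^2\le2\delta$, \ $\delta\le\|D_f\|_1\le\sqrt{2\delta}$, \ and \ $\Delta(f)\le300\tau\|D_f\|_1$.
\item[(b)] $\|f-\mu f\|_1\le\frac18+256\tau\delta+2\Delta(f)$.
\item[(c)] If $\lambda=1$, then $\|f-\mu f\|_1\le6\sqrt{\tau\delta}$.
\item[(d)] If $\|f\|_\infty=1$ and $\|Pf-\lambda f\|_\infty\le\epsilon$, then $\|1-|f|\|_1\le6\sqrt{\tau\epsilon}$.
\end{enumerate}
\end{lemma}
By (b) and (d), a normalized approximate eigenfunction with mean zero and $\epsilon\ll1/\tau$ has dephasing bounded below by a constant. Our task is thus to bound the dephasing from above in terms of the defect.

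\section{Upper bounds}\label{upper}
We begin with the dependence on the amount of randomization. The next lemma improves the exponent $1/2$ in Lemma \ref{waves}(a) to $2/3$.

\begin{lemma}[Spread inequality]\label{spread}
Let $f$ be a wave with defect $\delta$. Suppose that $|f|\le b$ and that $f$ vanishes outside a set of $\mu$-measure $u$. Then
\[
\|D_f\|_1\le3\delta+4\big(\iota(\pi)\,b\,u\,\delta^2\big)^{1/3}.
\]
\end{lemma}

For the dependence on $S$ we use the cancellation of drift along a trajectory. An \emph{edge function} is a map $\cS\times\cS\to\mathbb R$. Its value on a path or cycle is its sum over the edges. We abbreviate $\E\zeta(s_0,s_1)^2$ to $\E\zeta^2$, and likewise for other moments.

\begin{lemma}[Cycle inequality]\label{cycles}
Let $\kappa>0$, and let $\xi$ be an edge function whose value on every cycle lies in $\kappa\mathbb Z$. Let $\zeta$ be an edge function with $\E[\zeta(s_0,s_1)\,|\,s_0]=0$. Then for all $m\ge1$,
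\[
\Edet\Big|\sum_{t<m}\xi(s_t,s_{t+1})\Big|\le4m\Big(\frac{\E\zeta^2}{\kappa}+\E|\xi-\zeta|\Big)+2\sqrt{Sm\,\E\zeta^2}.
\]
\end{lemma}
The partial sums of $\zeta$ form a martingale under $\pi$, but in general not under $\sigma$. The lemma bounds their drift under $\sigma$ by a multiple of the variance, where the Cauchy--Schwarz inequality would give the standard deviation. We apply it to the phase increments of a wave, with $\kappa\ge c/S$.

\begin{lemma}\label{fewstates}
Let $f$ be a wave with $\|f\|_\infty=1$ and $\|Pf-\lambda f\|_\infty\le\epsilon$. Then $\Delta(f)\le C\sqrt{S\tau\epsilon}$.
\end{lemma}

Let $Q$ be the restriction of $P$ to $\{f:\mu f=0\}$, with the operator norm induced by $\|\cdot\|_\infty$, and let $R(z)=(zI-Q)^{-1}$. Lemmas \ref{waves}, \ref{spread} and \ref{fewstates} yield the first main result.

\begin{theorem}\label{rate}
Under Assumption \ref{erg}, let $\iota(\pi)\le\iota$ and put
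\begin{equation}\label{ell}
\ell=\min\{S,\ \tau,\ 1+\sqrt{\tau\iota}\}.
\end{equation}
Then $\|R(\lambda)\|\le C\tau\ell$ for all $|\lambda|=1$. Moreover, for every initial distribution $\rho$ and all $h\ge0$,
\begin{equation}\label{geom}
d_{\rm TV}(\rho P_\pi^h,\mu_\pi)\le C\min\{S,\tau^2\}\,\exp\Big(-\frac{h}{C\tau\ell}\Big).
\end{equation}
In particular, $\tmix(\pi)\le C\tau\ell\log(2\min\{S,\tau\})$.
\end{theorem}

The logarithm allows for many different slow frequencies. We can exclude this possibility when the bound on $\iota(\pi)$ lies between $1$ and $\tau$. Products of slow waves are again slow, and their drifts are nearly additive. This confines the drifts to a neighborhood of a subspace of bounded dimension.

\begin{lemma}\label{count}
Let $1\le k\le\tau$, $\iota(\pi)\le k$ and $T=\tau^{3/2}\sqrt k$. For every $K\ge1$, the set of $\lambda$ on the unit circle with $\|R(\lambda)\|\ge T/K$ has length at most $CK^{601}/T$.
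\end{lemma}

\begin{theorem}\label{nolog}
Under Assumption \ref{erg}, if $1\le k\le\tau$ and $\iota(\pi)\le k$, then
\[
\tmix(\pi)\le C\tau^{3/2}\sqrt k .
\]
\end{theorem}

\section{Matching lower bounds}\label{lowersec}
One family of examples covers all regimes. Let $L$ and $N$ be powers of two with $64\le L\le N/128$, and put
\[
W=\min\{L,\ N/(2L)\}\ge64,\qquad q=WL/N\le1/2.
\]
A state consists of a position in $\mathbb Z_L$ and a mode, \emph{manual} or \emph{automatic}. The multiples of $W$ are called gates. The two actions are \emph{go} and \emph{stall}.
\begin{itemize}
\item Away from the gates, the position advances by one. At a gate it either advances by one or stalls. In manual mode the action decides. In automatic mode it stalls with probability $q$.
\item The manual mode switches to automatic with probability $1/N$ at each step. The automatic mode switches to manual with probability $1/L$ at each stall, and at no other time.
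\end{itemize}
Let $\pi$ stall with probability $q$ at the manual gates, and go elsewhere. Under $\pi$ the two modes move at the same speed, and the position is forgotten only by diffusion. Under a deterministic policy the speeds differ, and the random switching times erase the position much sooner. For example, if $N=2L^2$, there is one gate and a fair coin. Then $\pi$ needs order $L^2$ laps to mix, whereas the policy that always goes needs only order $L$.

\begin{proposition}\label{example}
After a small perturbation that makes all transition probabilities positive, this MDP has $\tmix(\sigma)\le C_1N$ for every deterministic $\sigma$, where $C_1\ge1$ is universal. The policy $\pi$ has $\iota(\pi)=L^2/N$ and randomizes in $\max\{1,2L^2/N\}$ states. The matrix $P_\pi$ has an eigenvalue $\lambda\ne1$ with $|\lambda|\ge\exp(-2000/(NL))$.
\end{proposition}

\begin{theorem}\label{lower}
Let $S\ge2$ and $\tau\ge1$ be integers, let $\iota\ge0$, and define $\ell$ by \eqref{ell}. There are an MDP with two actions and at most $S$ states satisfying Assumption \ref{erg}, and a policy $\pi$ with $\iota(\pi)\le\iota$ that randomizes in at most $\max\{1,\iota\}$ states, such that
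\[
\bar d_\pi(h)\ge\exp\Big(-\frac{Ch}{\tau\ell}\Big)\quad\text{for all }h\ge0.
\]
In particular, $\tmix(\pi)\ge c\tau\ell$.
\end{theorem}
Thus the rate in \eqref{geom} is optimal. Taking $\iota=k$ and $S\ge\tau$ shows that Theorem \ref{nolog} is optimal as well.

\paragraph{Comparison with the earlier bound.}
The proof of \cite[Proposition 1]{ghz} gives
\[
\alpha=\Big(1-\frac{Sp_{\min}}{(S(|\cA|-1)+1)^{m_p-1}}\Big)^{1/m_p},
\]
where all the matrices $P_\sigma^{m_p}$ are positive and $p_{\min}$ is their smallest entry. Theorem \ref{rate} gives $1-\alpha\ge c/(\tau\ell)$, with no dependence on $m_p$, $p_{\min}$ or $|\cA|$. Uniformly in $S$ and $\tau$, the deterministic rate is retained up to a constant exactly when $\iota=O(1/\tau)$.

\begin{remark}
The slowdown does not affect the approximation of a finite horizon by a fictitious discount. Let $|r|\le R_{\max}$, and let $\eta(\pi)$, $V^H(\pi)$ and $V^\gamma(\pi)$ be the average reward and the normalized finite-horizon and discounted values of \cite{ghz}. If $v-Pv=r_\pi-\eta(\pi)$, where $r_\pi$ is the mean reward in each state, then $\osc(v)\le16\tau R_{\max}$ by Lemma \ref{cesaro}. Telescoping gives, for every randomized $\pi$,
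\[
|V^H(\pi)-\eta(\pi)|\le16\tau R_{\max}/H,\qquad |V^\gamma(\pi)-\eta(\pi)|\le16\tau R_{\max}(1-\gamma).
\]
A derivation of these bounds through $1/(1-\alpha)$ can therefore lose a factor of order $\ell$, even with the best $\alpha$.
\end{remark}

\section{Conclusion and extensions}\label{conclusion}
We have determined the worst-case geometric mixing rate of a randomized policy in terms of the deterministic mixing time, the amount of randomization and the number of states. For $1\le\iota\le\tau$ and unrestricted $S$, we have also determined the worst-case mixing time up to a constant, which we have made no attempt to optimize.

For $\iota<1$, and when $S$ is the smallest term in \eqref{ell}, the rate is sharp, but our bounds on the mixing time differ by a logarithm. In particular, the largest ratio $\tmix(\pi)/\max_\sigma\tmix(\sigma)$ on $S$ states lies between $cS$ and $CS\log S$. Removing this logarithm is left open.

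\newpage
\appendix
\section*{Appendix}

\section{Preliminary facts}

\subsection{Proof of Lemma \ref{cesaro}}
By rotating $f$ and taking its real part, we may assume that $f$ is real. After adding a constant, $\max f=b$ and $\min f=-b$, and we may assume $b>0$. Let $\epsilon=\|f-Pf\|_\infty$. Let $\sigma(s)$ maximize $\sum_{s'}p(s'|s,a)f(s')$ when $f(s)>0$, and minimize it otherwise. The positive and negative parts of $f$ then satisfy $P_\sigma f_\pm\ge f_\pm-\epsilon$, so $P^\tau_\sigma f_\pm\ge f_\pm-\tau\epsilon$.

Hence after $\tau$ steps of $\sigma$, the set $\{f>0\}$ has probability at least $1-\tau\epsilon/b$ from a maximizer of $f$, and at most $\tau\epsilon/b$ from a minimizer. Assumption \ref{erg} gives $1-2\tau\epsilon/b\le1/2$, that is, $2b\le8\tau\epsilon$.

For \eqref{ces}, solve $v-Pv=f-\mu f$. Then $\osc(v)\le16\tau$, and the function in \eqref{ces} is $(v-P^nv)/n$. \qed

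\subsection{Proof of Lemma \ref{mixture}}
Let $\Gamma=(v_0,\dots,v_j)$ be a self-avoiding path from $o$. A \emph{$\Gamma$-loop} is a walk that starts at $v_j$, ends at its first return to $v_j$, and avoids the other vertices of $\Gamma$. The weight of a walk is the product of its transition probabilities. Let $r_\Gamma$ be the total weight of the $\Gamma$-loops. For $j\ge1$, irreducibility gives $r_\Gamma<1$.

Let $\det_\Gamma$ be the principal minor of $I-P$ on the states outside $\Gamma$, the empty minor being $1$. Put $\Gamma^i=(v_0,\dots,v_i)$. For $i\ge1$, the number $(1-r_{\Gamma^i})^{-1}$ is the diagonal entry at $v_i$ of the Green function of the chain killed on $\Gamma^{i-1}$. By Cramer's rule it equals $\det_{\Gamma^i}/\det_{\Gamma^{i-1}}$.

Consider a walk from $o$ that does not return to $o$ and whose loop erasure is $\Gamma$. Cutting it at the last visits to $v_1,\dots,v_j$ shows that it is obtained, in a unique way, by inserting a sequence of $\Gamma^i$-loops at each $v_i$ with $i\ge1$. The expected number of visits of the loop-erased chain to $\Gamma$ during an excursion from $o$ is therefore
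\[
\prod_{i=1}^j\frac{P(v_{i-1},v_i)}{1-r_{\Gamma^i}}=\frac{\det_\Gamma}{\det_{(o)}}\prod_{i=1}^jP(v_{i-1},v_i).
\]
So the stationary probability of $\{\Gamma_0=\Gamma,\,a_0=a\}$ is $F_\pi(\Gamma,a)/Z_\pi$, where
\[
F_\pi(\Gamma,a)=\pi(a|v_j)\,{\det}_\Gamma\prod_{i=1}^jP(v_{i-1},v_i),\qquad Z_\pi=\sum_{\Gamma,a}F_\pi(\Gamma,a)>0.
\]
The three factors involve the policy on disjoint sets of states, and a determinant is affine in each row. Thus $F_\pi(\Gamma,a)$ is affine in each $\pi(\cdot|s)$ separately, and
\[
F_\pi=\sum_\sigma\Big(\prod_s\pi(\sigma(s)|s)\Big)F_\sigma .
\]
The weights $w_\sigma=(Z_\sigma/Z_\pi)\prod_s\pi(\sigma(s)|s)$ sum to one and reproduce the law of $(\Gamma_0,a_0)$. Given this pair, $s_1$ has law $p(\cdot|s_0,a_0)$ in both experiments. \qed

\subsection{Proof of Lemma \ref{waves}}
(a) By stationarity,
\[
\E|f(s_1)-\lambda f(s_0)|^2=2\Re\mu\big(\overline{\lambda f}\,(\lambda f-Pf)\big)\le2\delta.
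\]
Jensen's inequality gives both bounds on $\|D_f\|_1$. Since $P_\sigma$ contracts $L^1(\mu_\sigma)$, we have $\mu_\sigma|P_\sigma^mf-\lambda^mf|\le m\,\mu_\sigma|P_\sigma f-\lambda f|$. By Lemma \ref{mixture}, the $w$-average of the right-hand side is $m\|D_f\|_1$.

(b) For $m\ge6\tau$ we have $\|P_\sigma^mf-\mu_\sigma f\|_\infty\le2\cdot2^{-6}$. Hence
\[
\sum_\sigma w_\sigma\,\mu_\sigma|\lambda^mf-\mu_\sigma f|\le\Delta(f)+\tfrac1{32},\qquad 6\tau\le m\le300\tau.
\]
Compare $m=6\tau$ with $m=6\tau+j$, and use $\sum_\sigma w_\sigma\mu_\sigma=\mu$. This gives $\|\lambda^jf-f\|_1\le2\Delta(f)+\frac1{16}$ for $j<256\tau$. Also $\|P^jf-\lambda^jf\|_1\le j\delta$. Now apply \eqref{ces} with $n=256\tau$.

(c) By \eqref{ces}, $\|f-\mu f\|_1\le16\tau/n+(n-1)\delta/2$. Take $n=\lceil\sqrt{32\tau/\delta}\rceil$, or let $n\to\infty$ if $\delta=0$.

(d) We have $P|f|\ge|f|-\epsilon$. Apply \eqref{ces} to $|f|$ at a state where $|f|=1$. This gives $1-\mu|f|\le16\tau/n+(n-1)\epsilon/2$, and we choose $n$ as in (c). \qed

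\section{Proofs for the upper bounds}

\subsection{Proof of Lemma \ref{spread}}
Let $f$ vanish outside $U$, where $\mu(U)=u$. Write $P_af(s)=\sum_{s'}p(s'|s,a)f(s')$ and define
\[
d(s)=\sum_a\pi(a|s)|P_af(s)-Pf(s)|,\qquad
v_i(s)=\sum_{s'}P(s,s')|f(s')-Pf(s)|^i\quad(i=1,2).
\]
Then $\|D_f\|_1\le\delta+\mu d$ and $d\le v_1$. The numbers $P_af(s)-Pf(s)$ have mean zero under $\pi(\cdot|s)$. So the most likely action contributes at most half of $d(s)$. The Cauchy--Schwarz inequality over the other actions gives $d(s)\le2\sqrt{\iota_sv_2(s)}$. Therefore
\begin{equation}\label{cube}
d(s)^3\le4\,\iota_s\,v_2(s)\,v_1(s).
\end{equation}

\emph{Second moment and inflow.} Stationarity and $|f|-|Pf|\le|Pf-\lambda f|$ give
\begin{gather}
\sum_s\mu(s)v_2(s)=\mu|f|^2-\mu|Pf|^2\le2b\delta,\label{second}\\
\sum_{s\notin U}\mu(s)P|f|(s)=\sum_{s\in U}\mu(s)\big(|f|-P|f|\big)(s)\le\delta.\label{inflow}
\end{gather}
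Since $d\le2P|f|$, the states outside $U$ contribute at most $2\delta$ to $\mu d$.

\emph{Spread.} Let $(X,X')$ and $(Y,Y')$ be independent copies of $(s_0,s_1)$, and let $B$ be the event $\{X,Y\in U\}$. For any $1$-Lipschitz $\phi:\mathbb C\to\mathbb R$, stationarity and \eqref{inflow} give
\[
\E\big[\phi(f(X'))-\phi(f(X));\,X\in U\big]=\E\big[\phi(0)-\phi(f(X'));\,X\notin U\big]\le\delta.
\]
Apply this to each of the two copies in turn, conditionally on the other. Then use the definition of the defect. We obtain
\begin{align*}
\E\big[|f(X')-f(Y')|;B\big]&\le\E\big[|f(X)-f(Y)|;B\big]+2u\delta\\
&\le\E\big[|Pf(X)-Pf(Y)|;B\big]+4u\delta .
\end{align*}
Given $(X,Y)$, the mean of $|f(X')-f(Y')|-|Pf(X)-Pf(Y)|$ is nonnegative by Jensen's inequality. When $X=Y=s$, it is at least $v_1(s)$. Keeping only these diagonal terms,
\begin{equation}\label{diag}
\sum_{s\in U}\mu(s)^2v_1(s)\le4u\delta.
\end{equation}

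By \eqref{cube}, \eqref{second}, \eqref{diag} and H\"older's inequality,
\[
\sum_{s\in U}\mu(s)d(s)\le\sum_{s\in U}(4\iota_s)^{1/3}\big(\mu(s)v_2(s)\big)^{1/3}\big(\mu(s)^2v_1(s)\big)^{1/3}\le\big(32\,\iota(\pi)\,bu\delta^2\big)^{1/3}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{cycles}}
Let $e$ be the edge function $|\xi-\zeta|$. Every edge of an excursion from $o$ belongs to exactly one erased cycle. So for every edge function $\phi$,
\begin{equation}\label{flow}
\E\phi(\cC_1)=\E\phi(s_0,s_1).
\end{equation}

\emph{Step 1: erased cycles under $\pi$.} We show that
\begin{equation}\label{cyc}
\E|\xi(\cC_1)|\le\frac4\kappa\E\zeta^2+2\E e .
\end{equation}
For a self-avoiding path $\Gamma$ with $r_\Gamma>0$, draw a $\Gamma$-loop with probability proportional to its weight. Its length has exponential tails. Let $Y$ be the value of $\zeta$ on the loop. Let $U$ be the sum of $\frac12|\xi(\cC)|-e(\cC)$ over all cycles $\cC$ erased while the loop is traversed. We claim that
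\begin{equation}\label{ind}
\E U+|\E Y|\le\frac2\kappa\E Y^2,
\end{equation}
and prove this by downward induction on the length of $\Gamma$.

Let $v$ be the endpoint of $\Gamma$, and condition on the last erased cycle $\cC=(v,u_1,\dots,u_n,v)$. If $\Gamma$ contains all states, then $n=0$ and the argument uses no induction hypothesis. As in the proof of Lemma \ref{mixture}, the loop is obtained uniquely by inserting a sequence of $(\Gamma,u_1,\dots,u_i)$-loops at each $u_i$. Weights multiply, so these sequences are independent. The $i$-th consists of a geometric number $N_i\in\{0,1,\dots\}$ of independent loops. We discard the indices with $N_i=0$ almost surely. Write $Y_i,U_i$ for the variables of one such loop, and $n_i=\E N_i$. Since $\Var N_i=n_i(1+n_i)\ge n_i$,
\[
\Var(Y\,|\,\cC)=\sum_i\big(n_i\Var Y_i+(\E Y_i)^2\Var N_i\big)\ge\sum_in_i\E Y_i^2 .
\]
Put $x=\xi(\cC)$ and $y=\E[Y|\,\cC]=\zeta(\cC)+\sum_in_i\E Y_i$. By the induction hypothesis,
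\begin{align*}
\E[U|\,\cC]&\le\tfrac12|x|-e(\cC)-\sum_in_i|\E Y_i|+\frac2\kappa\Var(Y\,|\,\cC)\\
&\le\tfrac12|x|-|y-x|+\frac2\kappa\Var(Y\,|\,\cC).
\end{align*}
Now we use that $x\in\kappa\mathbb Z$. It implies
\[
\tfrac12|x|-|y-x|+|y|\le2y^2/\kappa .
\]
Indeed, the left-hand side vanishes if $x=0$. Otherwise it is at most $2|y|-\kappa/2\le2y^2/\kappa$. Hence $\E[U|\,\cC]+|y|\le\frac2\kappa\E[Y^2|\,\cC]$, and averaging over $\cC$ proves \eqref{ind}.

For $\Gamma=(o)$, the loop is an ordinary excursion from $o$. Then $Y$ is a stopped martingale, so $\E Y^2=\E\zeta^2/\mu(o)$. Likewise $\E U=(\frac12\E|\xi(\cC_1)|-\E e)/\mu(o)$, by the renewal-reward formula and \eqref{flow}. Thus \eqref{ind} gives \eqref{cyc}.

\emph{Step 2: trajectories under $\sigma$.} Along any trajectory,
\[
\sum_{t<m}\zeta(s_t,s_{t+1})=\sum_{t=1}^m\zeta(\cC_t)+\zeta(\Gamma_m)-\zeta(\Gamma_0).
\]
By Lemma \ref{mixture}, \eqref{flow} and \eqref{cyc}, we have $\Edet|\zeta(\cC_t)|\le\frac4\kappa\E\zeta^2+3\E e$ for every $t$.

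The difference $\zeta(\Gamma_m)-\zeta(\Gamma_0)$ is the sum over the edges of $\Gamma_m$ added during these $m$ steps, minus the sum over the edges of $\Gamma_0$ erased during them. Each sum has fewer than $S$ terms. With $\zeta^2$ regarded as an edge function, the Cauchy--Schwarz inequality gives
\[
|\zeta(\Gamma_m)-\zeta(\Gamma_0)|\le\Big(S\sum_{t<m}\zeta^2(s_t,s_{t+1})\Big)^{1/2}+\Big(S\sum_{t=1}^m\zeta^2(\cC_t)\Big)^{1/2}.
\]
By Lemma \ref{mixture} and \eqref{flow}, each inner sum has $\Edet$-mean $m\E\zeta^2$. Finally, replacing $\zeta$ by $\xi$ along the trajectory costs at most $m\E e$. \qed

\subsection{Proof of Lemma \ref{fewstates}}
Since $\Delta(f)\le2$, we may assume $S\tau\epsilon\le10^{-3}$. Lemma \ref{waves}(d) then gives $M:=\mu|f|^2\ge1/2$.

\emph{Step 1: the frequency is close to a root of unity.} By Dirichlet's approximation theorem, there is an integer $1\le n\le7S$ with $\lambda^n=\exp(i\beta)$ and $|\beta|\le1/S$. For a closed polygon $z_0,z_1,\dots,z_j=z_0$ in $\mathbb C$ with $j\le S$,
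\begin{align*}
\Big|\sum_t\Im(\bar z_tz_{t+1})\Big|&=\Big|\sum_t\Im\big((\overline{z_t-z_0})(z_{t+1}-z_t)\big)\Big|\\
&\le\frac12\Big(\sum_t|z_{t+1}-z_t|\Big)^2\le\frac S2\sum_t|z_{t+1}-z_t|^2.
\end{align*}
The law of $(s_0,s_n)$ has equal marginals, so it is a nonnegative combination of simple directed cycles. Hence $z=\mu(\bar fP^nf)$ satisfies
\[
|\Im z|\le\tfrac S2\,\E|f(s_n)-f(s_0)|^2=S(M-\Re z).
\]
As $|z-\lambda^nM|\le n\epsilon$, we get $M(|\sin\beta|-S\beta^2/2)\le(S+1)n\epsilon$. The left-hand side is at least $|\beta|/6$. So $\omega=\lambda\exp(-i\beta/n)$ satisfies
\begin{equation}\label{root}
\omega^n=1,\qquad|\omega-\lambda|\le12S\epsilon .
\end{equation}

\emph{Step 2: a set on which the phase is defined.} The values of $|f|$ cut $(1/4,1/2)$ into at most $S$ open intervals. Their squared lengths sum to at least $1/(16S)$. The quantity $(|f(s_1)|-|f(s_0)|)^2$ is at least the sum of the squared lengths of the intervals crossed, and its mean is at most $2\epsilon$ by Lemma \ref{waves}(a). Some interval is therefore crossed with probability at most $32S\epsilon$. Choose $b$ in this interval and let $G=\{|f|>b\}$. A transition enters or leaves $G$ with probability at most $32S\epsilon$. By Lemma \ref{waves}(d), $\mu(\cS\setminus G)\le12\sqrt{\tau\epsilon}$.

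\emph{Step 3: the edge functions.} Put $\kappa=2\pi/n$. For $s\in G$, let $y(s)\in[0,\kappa)$ be the argument of $f(s)$ modulo $\kappa$. Put $y=0$ outside $G$. With ${\rm Arg}$ the principal argument, define
\[
\xi(s,s')=\begin{cases}{\rm Arg}\dfrac{f(s')}{\omega f(s)},&s,s'\in G,\\[2mm] y(s')-y(s),&\text{otherwise,}\end{cases}
\qquad
\zeta(s,s')=\begin{cases}\Im\dfrac{f(s')-Pf(s)}{\lambda f(s)},&s\in G,\\[2mm]0,&\text{otherwise.}\end{cases}
\]
On every edge, $\xi(s,s')\equiv y(s')-y(s)$ modulo $\kappa$. So the values of $\xi$ on cycles lie in $\kappa\mathbb Z$. The function $\zeta$ has conditional mean zero, and $\E\zeta^2\le32\epsilon$ by Lemma \ref{waves}(a).

For $s,s'\in G$, let $u=f(s')/(\omega f(s))-1$. Then
\begin{gather*}
|\xi-\Im u|\le C|u|^2,\qquad |u|\le4|f(s')-\lambda f(s)|+|\omega-\lambda|,\\
|\zeta-\Im u|\le4|\omega-\lambda|+4\epsilon .
\end{gather*}
On edges entering or leaving $G$, we have $|\xi-\zeta|\le2\pi+8$. On edges outside $G$, both functions vanish. With \eqref{root}, these bounds give $\E|\xi-\zeta|\le CS\epsilon$. Lemma \ref{cycles} now yields, for $m\le300\tau$,
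\[
\Edet|\Xi|\le C\sqrt{S\tau\epsilon},\qquad\text{where }\ \Xi=\sum_{t<m}\xi(s_t,s_{t+1}).
\]

\emph{Step 4: conclusion.} If $s_0,\dots,s_m\in G$, then $f(s_m)/|f(s_m)|=\omega^m\exp(i\Xi)f(s_0)/|f(s_0)|$. By Step 2 and Lemma \ref{mixture}, this event fails in the two-stage experiment with probability at most $12\sqrt{\tau\epsilon}+32mS\epsilon$. Therefore
\begin{align*}
\Edet|f(s_m)-\lambda^mf(s_0)|&\le2\|1-|f|\|_1+m|\omega-\lambda|+\Edet|\Xi|+24\sqrt{\tau\epsilon}+64mS\epsilon\\
&\le C\sqrt{S\tau\epsilon}.
\end{align*}
By Jensen's inequality, the left-hand side is at least $\sum_\sigma w_\sigma\mu_\sigma|P_\sigma^mf-\lambda^mf|$. \qed

\subsection{Proof of Theorem \ref{rate}}
Suppose that $\mu f=0$, $\|f\|_\infty=1$, $|\lambda|=1$ and $\|Pf-\lambda f\|_\infty\le\epsilon=\theta/(\tau\ell)$, where $\theta\le1$. Lemma \ref{fewstates}, Lemma \ref{waves}(a), and Lemma \ref{spread} with $b=u=1$ give
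\[
\Delta(f)\le C\min\big\{\sqrt{S\tau\epsilon},\ \tau\sqrt\epsilon,\ \tau\epsilon+\tau(\iota\epsilon^2)^{1/3}\big\}\le C\sqrt\theta .
\]
By Lemma \ref{waves}(d) and (b),
\[
1-6\sqrt\theta\le\|f\|_1\le\tfrac18+256\theta+C\sqrt\theta .
\]
This is impossible for a small universal $\theta$, which proves the resolvent bound.

Choose $M=C\tau\ell\ge2$ so that $\|R(\lambda)\|\le M/2$ on the unit circle, and put $r=1-1/M$. By the Neumann series, $R(z)$ exists and has norm at most $M$ for $r\le|z|\le1$. Hence the spectrum of $Q$ lies in $|z|<r$. Fix a state $s$ and a mean-zero $f$ with $\|f\|_\infty\le1$, and let $\varphi(z)=(R(z)f)(s)$. Then
\[
Q^hf(s)=\frac1{2\pi i}\oint_{|z|=r}z^h\varphi(z)\,dz=-\frac1{2\pi i(h+1)}\oint_{|z|=r}z^{h+1}\varphi'(z)\,dz .
\]
Spijker's lemma \cite{spijker} states that a quotient $\varphi$ of polynomials of degree at most $n$, with no pole on a circle, satisfies $\oint|\varphi'|\,|dz|\le2\pi n\max|\varphi|$ on that circle. Here $n\le S$, so
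\[
\|Q^h\|\le Mr^h\min\{1,S/(h+1)\}.
\]
For $h<M$ we use $\|Q^h\|\le1$ instead. In both cases $\|Q^h\|\le3\min\{S,M\}\exp(-h/M)$. Applying $Q^h$ to centered indicator functions gives $d_{\rm TV}(\rho P^h,\mu)\le\|Q^h\|$. Since $M\le C\tau^2$, this proves \eqref{geom}. The bound on $\tmix(\pi)$ follows from $\bar d_\pi(h)\le2\|Q^h\|$. \qed

\subsection{Proof of Lemma \ref{count}}
Note that $\tau^{3/2}\le T\le\tau^2$. For $K\ge1$, call a wave $f$ \emph{$K$-slow} if
\[
\delta(f)\le K/T\qquad\text{and}\qquad\|1-|f|\|_1\le6\sqrt{\tau K/T}.
\]
If $\|R(\lambda)\|\ge T/K$, then $\lambda$ is the frequency of a $K$-slow wave by Lemma \ref{waves}(d). So it suffices to bound the length of the set of these frequencies.

By Lemma \ref{spread}, a wave with defect $O(K/T)$ that is bounded by $b$ and supported on a set of measure $u$ satisfies
\begin{equation}\label{scaled}
\tau\|D_f\|_1\le CK\big(\tau^{-1/2}+(bu)^{1/3}\big).
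\end{equation}

\emph{Step 1: products.} Let $f$ and $g$ be waves with frequencies $\lambda$ and $\lambda'$. Give $fg$ the frequency $\lambda\lambda'$, and $\bar f$ the frequency $\bar\lambda$. Expanding the product,
\begin{equation}\label{product}
D_{fg}=\lambda'gD_f+\lambda fD_g+B,\qquad\|B\|_1\le2\sqrt{\delta(f)\delta(g)}.
\end{equation}
Here $B$ is the conditional mean of $(f(s_1)-\lambda f(s_0))(g(s_1)-\lambda'g(s_0))$ given $(s_0,a_0)$, and the bound follows from Lemma \ref{waves}(a). Averaging over the action gives $\sqrt{\delta(fg)}\le\sqrt{\delta(f)}+\sqrt{\delta(g)}$. Also $1-|fg|\le(1-|f|)+(1-|g|)$. Hence a product of $n$ waves that are $K$-slow is $n^2K$-slow. Conjugation preserves $K$-slowness.

\emph{Step 2: small waves of frequency one.} Let $g$ be a real wave of frequency $1$ with $\delta(g)\le2K/T$ and $\|g\|_1\le6\sqrt{\tau K/T}$. Let $f$ be $K$-slow. We claim that
\begin{equation}\label{small}
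\tau\|D_g\|_1+\tau\|gD_f\|_1\le CK^2\tau^{-1/24}.
\end{equation}
Put $b=\tau^{-1/8}$ and $\psi_\pm=(\pm g-b)_+$. Write $g=g_0+\psi_+-\psi_-$, so that $|g_0|\le b$. By Markov's inequality, the supports of $\psi_\pm$ have measure at most $6\sqrt K\tau^{-1/8}$. By convexity, $\psi_\pm-P\psi_\pm\le|g-Pg|$. The left-hand side has mean zero, so $\delta(\psi_\pm)\le2\delta(g)$ at frequency $1$.

It follows that $g_0$, $\psi_\pm$ and $\psi_\pm f$ all have defect $O(K/T)$. By \eqref{scaled}, each of them has drift of norm at most $CK^2\tau^{-1-1/24}$. This bounds $D_g$ by linearity, and $\psi_\pm D_f$ by \eqref{product}. Finally, $\tau\|g_0D_f\|_1\le CKb$ by \eqref{scaled}. This proves \eqref{small}.

\emph{Step 3: additivity.} For a wave $f$, define the normalized drift $d_f(s,a)=\tau\overline{\lambda f(s)}D_f(s,a)$. Put $\varepsilon(K)=CK^2\tau^{-1/24}$ with $C$ large enough. For $K$-slow waves $f$ and $g$:
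\begin{enumerate}
\item[(i)] $\|d_f\|_1\le CK$ and $\tau\|D_f\|_1\le\|d_f\|_1+\varepsilon(K)$;
\item[(ii)] $\|d_{fg}-d_f-d_g\|_1\le\varepsilon(K)$;
\item[(iii)] if the frequency of $f$ satisfies $|1-\lambda|\le K/T$, then $\|d_f\|_1\le\varepsilon(K)$.
\end{enumerate}
To see this, note that $|f|-P|f|\le|Pf-\lambda f|$, and that the left-hand side has mean zero. So $1-|f|$ satisfies the hypotheses of Step 2, and so does $1-|g|$. Now (i) follows from \eqref{scaled} and \eqref{small}. By \eqref{product}, $d_{fg}$ is within $2\tau K/T$ of $|g|^2d_f+|f|^2d_g$, so \eqref{small} gives (ii).

In (iii) we have $\|Pf-f\|_1\le2K/T$. By Lemma \ref{waves}(c), Step 2 applies to the real and imaginary parts of $(f-\mu f)/2$. This bounds the drift of $f$ at frequency $1$. Changing the frequency to $\lambda$ changes the drift by at most $K/T$.

Applying (ii) and (iii) to $f\bar f$ also gives $\|d_f+d_{\bar f}\|_1\le2\varepsilon(4K)$.

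\emph{Step 4: bounded dimension.} The lemma is trivial if $K>\tau^{1/200}$, since then $K^{601}\ge T$. It is also trivial if $\tau$ is below a universal constant. So assume that $K\le\tau^{1/200}$ and that $\tau$ is large. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\tau\to\infty$.

Put $r=10^{-5}$ and $n=\lceil\tau^{1/200}\rceil$. Suppose that there are $K$-slow waves $f_1,\dots,f_{600}$, with frequencies $\lambda_j$, such that each $d_{f_j}$ is at distance more than $r$ from the real span of the earlier ones. Since $(n+1)^{600}\ge\tau^3$, the pigeonhole principle gives integers $|n_j|\le n$, not all zero, with
\[
\Big|1-\prod_j\lambda_j^{n_j}\Big|\le2\pi\tau^{-3}\le1/T.
\]
Let $F=\prod_jf_j^{n_j}$, where a negative power means a power of the conjugate. This wave and all its partial products are $K'$-slow, with $K'=(600n)^2K=O(\tau^{3/200})$. By Step 3,
\[
\Big\|\sum_jn_jd_{f_j}\Big\|_1\le\|d_F\|_1+Cn\,\varepsilon(4K')\le C\tau^{7/200-1/24}=o(1).
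\]
But the last nonzero coefficient shows that this norm exceeds $r$, a contradiction. Hence the normalized drifts of all $K$-slow waves lie within distance $r$ of a real subspace of dimension less than $600$.

\emph{Step 5: covering.} By (i) and the volume bound for nets in a finite-dimensional normed space, the $K$-slow waves split into at most $CK^{600}$ classes, with $\|d_f-d_g\|_1\le4r$ within each class. Let $f$ and $g$ be in one class, with frequencies $\lambda$ and $\lambda'$, and put $F=f\bar g$. By Step 3, $\tau\|D_F\|_1\le4r+o(1)\le10^{-4}$. Lemma \ref{waves}(a) and (b) give $\|F-\mu F\|_1\le1/4$. Since $\|F\|_1=1-o(1)$, we get $|\mu F|\ge1/2$. On the other hand,
\[
|1-\lambda\bar\lambda'|\,|\mu F|\le\delta(F)\le4K/T.
\]
So the frequencies in one class lie within $8K/T$ of each other. Summing over the classes proves the lemma. \qed

\subsection{Proof of Theorem \ref{nolog}}
Let $T=\tau^{3/2}\sqrt k$. By Theorem \ref{rate}, $\|R(\lambda)\|\le CT$ on the unit circle. For $0<y\le CT$, Lemma \ref{count} with $K=\max\{1,T/y\}$ shows that the set where $\|R(\lambda)\|\ge y$ has length at most $CT^{600}y^{-601}$. Hence
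\[
\oint_{|\lambda|=1}\|R(\lambda)\|^{602}\,|d\lambda|\le\int_0^{CT}602\,y^{601}\cdot CT^{600}y^{-601}\,dy\le CT^{601}.
\]
The spectral radius of $Q$ is less than one, so on the unit circle
\[
R(\lambda)^{602}=\sum_{h\ge0}\binom{h+601}{601}\lambda^{-h-602}Q^h.
\]
Taking Fourier coefficients gives $\|Q^h\|\le C(T/h)^{601}$ for $h\ge1$. Thus $\bar d_\pi(h)\le2\|Q^h\|\le1/2$ once $h\ge CT$. \qed

\section{Proofs for the lower bounds}

\subsection{Proof of Proposition \ref{example}}
There are $k=L/W=\max\{1,2L^2/N\}$ gates, and $\iota(\pi)=kq=L^2/N$. We first analyze the unperturbed MDP. The \emph{free walk} is the walk on $\mathbb Z_L$ that stalls with probability $q$ at the gates and otherwise advances. We use that $(1-1/n)^n\ge1/4$ for $n\ge2$.

\emph{Step 1: deterministic policies.} A sojourn in automatic mode is a free walk stopped at its $Z$-th stall. Here $Z$ is independent of the walk and geometric on $\{1,2,\dots\}$ with mean $L$. From any position, the mean time to the next stall is at most $W/q=N/L$. So a sojourn has mean length at most $N$. By Markov's inequality, from any state the chain is in manual mode at time $2N$ with probability at least $\frac12\cdot4^{-2}$.

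Now start at position $x$ in manual mode, and fix a target position $y$. There are two cases.

Suppose first that $\sigma$ goes at every manual gate. Let $z\in\{1,\dots,L\}$ satisfy $z\equiv x+3N-y$ modulo $L$. Consider the following successive events, with lower bounds on their conditional probabilities:
\begin{itemize}
\item the mode switches within the first $N$ steps (probability at least $1/2$);
\item the ensuing sojourn has $Z=z$ (at least $1/(4L)$);
\item its $z$-th stall occurs within $2N$ steps (at least $1/2$);
\item there is no further switch up to time $3N$ (at least $4^{-3}$).
\end{itemize}
On these events the chain is at $y$ in manual mode at time $3N$. This has probability at least $c/L$.

Suppose next that $\sigma$ stalls at some manual gate. If the mode does not switch, the chain reaches a stalling gate $x'$ within $L$ steps and stays there. The first switch occurs at any given step in $\{N+1,\dots,2N\}$ with probability at least $1/(16N)$. So the probability of being at $y$ in automatic mode at time $2N$ is at least $V/(16N)$. Here $V$ is the expected number of times in $\{0,\dots,N-1\}$ at which an automatic sojourn started at $x'$ is still running and is at $y$.

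Let $B$ be the number of stalls in $N$ steps of the free walk. At most $B+N/W$ of these steps are taken from a gate. Hence $\E B\le q(\E B+N/W)$, which gives $\E B\le2L$. The independent events $B\le4L$ and $Z>4L$ therefore both hold with probability at least $\frac12\cdot4^{-4}$. On them the sojourn lasts more than $N$ steps and visits $y$ at least $N/L-4\ge N/(2L)$ times before time $N$. So $V\ge cN/L$, and the target again has probability at least $c/L$.

In both cases there is $h\le5N$ such that every row of $P_\sigma^h$ dominates $c$ times the uniform distribution on the states of one mode. Hence $\bar d_\sigma(5N)\le1-c$, and $\tmix(\sigma)\le C_1N$.

\emph{Step 2: the randomized policy.} Under $\pi$, the position is a free walk whatever the mode. It suffices to find an eigenvalue of the free walk. On the disc $|z|\le4\pi/L<1/4$, we have $|e^z|\le4/3$ and $|e^z-q|\ge1/4$. Let $\varphi$ be the primitive of $q/(e^z-q)$ on this disc with $\varphi(0)=0$. Then
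\[
e^{z+\varphi(z)}=\frac{e^z-q}{1-q},\qquad|\varphi'|\le2,\qquad|\varphi''|\le22q.
\]
Since $W\ge64$, the map $z\mapsto2\pi i/L-\varphi(z)/W$ is a contraction of the disc into itself. Its fixed point $z$ is nonzero and satisfies
\begin{equation}\label{fixed}
Lz+k\varphi(z)=2\pi i .
\end{equation}
Define $f(0)=1$, with $f(x+1)=e^zf(x)$ when $x$ is not a gate and $f(x+1)=e^{z+\varphi(z)}f(x)$ when it is. By \eqref{fixed}, $f$ is well defined on $\mathbb Z_L$. It is an eigenfunction of the free walk with eigenvalue $e^z\ne1$.

Take real parts in \eqref{fixed}. Since $\varphi'(0)>0$ and $|\varphi(z)-\varphi'(0)z|\le11q|z|^2$,
\[
|\Re z|\le\frac{11q|z|^2}{W}\le\frac{176\pi^2q}{WL^2}=\frac{176\pi^2}{NL}<\frac{2000}{NL}.
\]

\emph{Step 3: perturbation.} Replace $p(s'|s,a)$ by $(1-\theta)p(s'|s,a)+\theta/(2L)$. For every policy, this multiplies the action of the transition matrix on functions modulo constants by $1-\theta$. So $\bar d_\sigma(h)$ is multiplied by $(1-\theta)^h$, and $(1-\theta)e^z$ is an eigenvalue of the new $P_\pi$. A small enough $\theta>0$ preserves both bounds. \qed

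\subsection{Proof of Theorem \ref{lower}}
An eigenfunction $f$ with eigenvalue $\lambda\ne1$ is not constant. So $\osc(P_\pi^hf)\le\bar d_\pi(h)\osc(f)$ gives $\bar d_\pi(h)\ge|\lambda|^h$. It therefore suffices to find an eigenvalue $\lambda\ne1$ with $|\lambda|\ge\exp(-C/(\tau\ell))$.

If $\ell<2^{14}C_1$, use the symmetric two-state chain with second eigenvalue $2^{-1/\tau}$ for both actions, and any deterministic $\pi$.

Otherwise, let $N$ be the largest power of two not exceeding $\tau/C_1$. Let $L$ be the largest power of two not exceeding $\ell/(256C_1)$. Then $L\ge64$. Since $\ell\le\tau$ and $\ell\le S$, we have $L\le N/128$ and $2L\le S$. Since $2\le\ell\le1+\sqrt{\tau\iota}$, we have $\ell^2\le4\tau\iota$, and hence $2L^2/N\le\iota$. Finally, $C_1N\le\tau$ and $NL\ge c\tau\ell$. Proposition \ref{example} gives the required MDP and policy. \qed

\end{document}
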